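# Polynomial Lindahl Prices Give Message Spaces of Optimal Order in Multi-User, Multi-Channel Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fixed number $N$ of strategic users who share $f$ frequency bands. Each band has finitely many feasible power vectors, and no constraint couples different bands. Each user's valuation comes from a class that is closed under sums, positive scaling, and relabeling or adding bands. Let $k$ be the least degree of polynomial Lindahl prices that exist in every economy drawn from these classes. We prove the following.

1. If $N\ge3$ and $k$ is finite, a budget-balanced game form with $O(f^k)$ real message components always has pure Nash equilibria, and all of them are individually rational and Pareto optimal.
2. If $1\le k<\infty$, every game form whose pure equilibria exist, are efficient, and satisfy a weak continuity condition needs $\Omega(f^k)$ real components. If $k=\infty$, it needs more than any polynomial number.
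3. If $1\le k<\infty$, verifying efficiency to a sufficiently small inverse-polynomial error takes $f^k$ bits, up to a logarithmic factor. This statement needs no continuity condition.

Thus, for these classes, efficient mechanisms of polynomial size exist exactly when Lindahl prices of bounded degree exist.

## I. Introduction

### A. Motivation and Challenges

Radios that share spectrum usually choose their powers from a finite set, and their utilities need not be concave. For this setting, Kakhbod and Teneketzis [1] proposed to number the power profiles and to charge each user a personal price times the number of the chosen profile. They showed that every Nash equilibrium (NE) of their game is a Lindahl equilibrium.

Such an equilibrium may not exist. Suppose user 1 values profile number 2 at one and all other profiles at zero, user 2 has the complementary values, and the remaining users are indifferent. Every profile is then efficient. By Lemma 1 below, the Lindahl tax of user 1 must equal his valuation up to a constant, so it cannot be linear in the profile number.

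One remedy is to price every profile separately. This takes exponentially many prices, and for unrestricted valuations an exponential message space is unavoidable [2].

The designer's question lies between these extremes. Given the classes from which the users' valuations come, how large must the messages be, and what should they contain? In classical convex economies, linear prices are known to be optimal messages [3], [4]. Without concavity, there is no evident reason why prices of any fixed algebraic form should be optimal. A mechanism tailored to the classes might use much shorter messages.

We show that this cannot happen when the classes are convex cones that do not depend on the names of the bands, and power constraints act band by band. If a *single* economy has no Lindahl prices of degree $k-1$, then *every* regular efficient mechanism needs $\Omega(f^k)$ real numbers for all large $f$. Polynomial prices are therefore optimal up to a constant factor. In particular, the minimal dimension cannot grow like $f\log f$ or $f^{3/2}$. Different users may have different classes, so the result also covers combinatorial auctions.

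### B. Organization of the paper

Section II states the model and the objective. Section III specifies a game form, and Section IV interprets it. Section V proves its properties and its optimality, and treats an interference example. Section VI compares the results with earlier work. Section VII concludes.

## II. The Model and Objective

### A. The Model

There are $N\ge2$ users and $f$ bands. A finite set $D$ lists the feasible power vectors on one band, so the set of power profiles is $\Pi=D^f$. The symbol $0$ denotes the alternative in which no allocation is made.

User $i$ has a class of valuations $\mathcal V_i(f)\subseteq\mathbb R^{\Pi}$ for each $f$, and a private utility $V_i(x,t_i)$, where $t_i$ is his tax. The number $N$, the set $D$ and the classes are fixed and known to the designer. Constants in asymptotic notation may depend on them. We write $[r]=\{1,\dots,r\}$ and assume the following.

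**(A1)** $\mathcal V_i(f)$ contains the zero function and is closed under sums and positive scaling.

**(A2)** If $v\in\mathcal V_i(r)$ and $\iota:[r]\to[f]$ is injective, then $x\mapsto v(x_{\iota(1)},\dots,x_{\iota(r)})$ belongs to $\mathcal V_i(f)$.

**(A3)** $V_i$ is strictly decreasing in the tax, and $V_i(x,t)\ge V_i(0,t)$. For each $x\in\Pi$ and $t\in\mathbb R$ there is a function $w$, equal to a member of $\mathcal V_i(f)$ plus a constant, such that $V_i(y,w(y))=V_i(x,t)$ for all $y\in\Pi$.

We comment on these assumptions. By (A1), a user may carry several traffic streams with arbitrary weights. By (A2), the designer does not know which bands matter to a stream. Neither assumption asks a valuation to be concave or monotone.

The function $w$ in (A3) is the user's willingness to pay at a given utility level. It may change with that level, so income effects are allowed. A special case is the *quasi-linear* utility $v_i(x)-t_i$, where $v_i\in\mathcal V_i(f)$ and the value $v_i(0)$ is at most $\min_\Pi v_i$.

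Let $Q$ be a finite set of power levels that contains zero. With $D=Q^N$, the set $\Pi$ is the feasible set of [1] when the total power cap does not bind. A "band" may also be a group of channels of fixed size with its own cap. We do not treat a binding cap across all bands. For a combinatorial auction, $x_j$ names the owner of item $j$.

An *economy* is a tuple $v=(v_1,\dots,v_N)$ with $v_i\in\mathcal V_i(f)$. Its optimal welfare is $\mathrm{OPT}(v)=\max_{x\in\Pi}\sum_iv_i(x)$.

Let $\mathcal P_k$ be the span of the functions on $\Pi$ that depend on at most $k$ bands. These are the polynomials of degree at most $k$ in the indicators $1\{x_j=d\}$, and $\dim\mathcal P_k=O(f^k)$. *Lindahl prices of degree $k$* for $v$ are functions $p_1,\dots,p_N\in\mathcal P_k$ such that $\sum_ip_i=0$ and one profile maximizes every $v_i-p_i$.

The **price degree** of the classes is the least $k$ for which all economies, on any number of bands, have such prices. It is $\infty$ if there is no such $k$.

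### B. Objective

Throughout, NE means pure NE. We seek a game form with the following properties for all utilities that satisfy (A3).

- **(P1)** An NE exists, and every NE allocation is Pareto optimal among budget-balanced allocations.
- **(P2)** Every NE gives each user at least $V_i(0,0)$.
- **(P3)** The taxes sum to zero at every message profile.

We also want its message space to have the smallest possible order. We measure size in two ways.

*Real numbers.* A game form has *dimension* $m$ if its message profiles consist of any number of integers and $m$ reals. Some condition is needed to prevent many reals from being packed into the digits of one. We use a weak form of the local threading condition of [3].

A game form is *regular* if, for every affine family $(v^\theta)_{\theta\in[1,2]^q}$ of quasi-linear economies, there is a nonempty open set of parameters on which an NE can be selected with constant integer part and continuous real part. Let $\dim(f)$ be the least dimension of a regular game form all of whose NE maximize welfare in quasi-linear economies. In such economies, weak Pareto optimality already implies maximal welfare.

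*Bits.* A *verification scheme* is a finite set of messages, each of which names a profile. Each user accepts or rejects a message on the basis of his own valuation. The scheme has *error* $\varepsilon$ if, in every economy with all $|v_i|\le1$, some message is accepted by all users, and every such message names a profile of welfare at least $\mathrm{OPT}(v)-\varepsilon$.

Let $\mathrm{bits}(f,\varepsilon)$ be the least binary logarithm of the number of messages in such a scheme. Equilibria of finite game forms and transcripts of deterministic message exchange processes are both accepted user by user in this sense. Lower bounds on $\mathrm{bits}(f,\varepsilon)$ therefore apply to both.

## III. A Mechanism with Polynomial Prices

Let $N\ge3$, and let the price degree $k$ be finite. Number the profiles $1,\dots,|\Pi|$. The game form $\Gamma_k$ has the following components.

**Message space.** User $i$ announces $(n_i,\pi_i)\in\mathbb Z\times\mathcal P_k$.

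**Outcome function.** If $\sum_in_i$ is the number of a profile $x$, then $x$ is chosen and
$$t_i=\pi_{i+1}(x)-\pi_{i+2}(x),$$
with indices taken modulo $N$. Otherwise the outcome is $0$ and there are no taxes.

## IV. Interpretation of the Mechanism

Through $n_i$, user $i$ can obtain any alternative. He pays according to the schedule $p_i=\pi_{i+1}-\pi_{i+2}$, with $p_i(0)=0$, which he cannot influence. A message profile is thus an NE exactly when each user finds the chosen alternative best at his own schedule.

The cyclic construction is Walker's [5] and is also used in [1]. We have only enlarged the space of schedules. The substance of this paper is the proof that $\mathcal P_k$ is the right space, in the sense that no other kind of message has smaller order.

## V. Properties of the Mechanism

We first characterize the existence of prices (Lemma 1) and establish (P1)–(P3) (Theorem 2). We then take one economy without prices of degree $\kappa$ and use its valuations as building blocks. We show that they can simulate frozen bands (Lemma 3) and negative coefficients (Lemma 4). Next, we find two different users who have interactions of order $\kappa+1$ that can be tied together (Lemmas 5 and 6). This gives a large family of economies that no mechanism can confuse (Lemma 7). The main results are Theorems 8 and 9.

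### A. Equilibria

For a distribution $\nu$, write $\nu[v]$ for the expectation of $v$. Call distributions $\nu_1,\dots,\nu_N$ *$k$-consistent* if their marginals agree on every set of at most $k$ bands.

**Lemma 1.** *An economy $v$ has Lindahl prices of degree $k$ if and only if $\sum_i\nu_i[v_i]\le\mathrm{OPT}(v)$ for all $k$-consistent distributions. If $p$ are Lindahl prices, then every welfare-maximizing profile maximizes every $v_i-p_i$.*

*Proof.* If $\sum_ip_i=0$, then
$$\Phi(p):=\sum_i\max_x\,(v_i-p_i)(x)\ \ge\ \mathrm{OPT}(v).$$
Equality holds exactly when $p$ are Lindahl prices, and then every optimal profile attains all $N$ maxima.

The sum $\sum_i\nu_i[p_i]$ vanishes for all $p\in\mathcal P_k^N$ with $\sum_ip_i=0$ exactly when the $\nu_i$ are $k$-consistent. By linear programming duality, $\min\Phi$ is therefore the maximum of $\sum_i\nu_i[v_i]$ over $k$-consistent distributions. ∎

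**Theorem 2.** *Assume (A1)–(A3), let $N\ge3$, and let the price degree $k$ be finite. Then $\Gamma_k$ satisfies (P1)–(P3), is regular, and has dimension $O(f^k)$.*

*Proof.* The dimension bound and (P3) are immediate. Property (P2) holds because each user can force the outcome $0$.

Let $(x,t)$ be an NE allocation, and suppose $(y,s)$ Pareto dominates it. Then
$$V_i(y,s_i)\ge V_i(x,t_i)\ge V_i(y,p_i(y)).$$
So $s_i\le p_i(y)$ for all $i$, strictly for some $i$. Hence $\sum_is_i<0$, and $(y,s)$ is not budget balanced.

To construct an NE, fix $x^\circ\in\Pi$. For $i\ge2$, let $w_i$ be the function of (A3) at $(x^\circ,0)$. Choose $x\in\Pi$ to maximize $V_1\big(x,-\sum_{i\ge2}w_i(x)\big)$. Put $t_i=w_i(x)$ for $i\ge2$ and $t_1=-\sum_{i\ge2}t_i$. Every user obtains at least $V_i(x^\circ,0)\ge V_i(0,0)$.

Let $w_1$ be the function of (A3) at $(x,t_1)$. The choice of $x$ gives $\sum_iw_i(y)\le0=\sum_iw_i(x)$ for all $y\in\Pi$. By Lemma 1, there are $p_i\in\mathcal P_k$ with sum zero such that $x$ maximizes each $w_i-p_i$. After adding constants with sum zero, we have $p_i(x)=t_i$. Then $p_i\ge w_i$ on $\Pi$, so $x$ is best for every user. The equations $\pi_{i+1}-\pi_{i+2}=p_i$ have a solution that is linear in $p$, and it yields an NE.

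For regularity, fix an affine family $v^\theta$. For each $x\in\Pi$, consider the pairs $(\theta,p)$ such that $p\in\mathcal P_k^N$ has sum zero, all $p_i(x)=0$, and $x$ maximizes each $v_i^\theta-p_i$. These pairs form a polyhedron, and each of them yields an NE. The projections of these finitely many polyhedra cover the parameter cube, so one contains a simplex of full dimension. Lifting its vertices and interpolating gives an affine selection. ∎

### B. Simulating constants and signs

Fix $\kappa\ge1$ and an economy $u$ on $r$ bands that has no Lindahl prices of degree $\kappa$.

A *box* is a nonempty set $B=B_1\times\dots\times B_r\subseteq D^r$. It *carries a gap* if some $\kappa$-consistent distributions on $B$ satisfy
$$\sum_i\nu_i[u_i]>\mathrm{OPT}(u).\tag{1}$$
By Lemma 1, $D^r$ carries a gap.

We build larger problems from copies of the $u_i$. A *$B$-instance* $w$ has a finite set $Y$ of variables. Each variable has a type $j\in[r]$ and ranges over $B_j$. A *term* of user $i$ is an expression $u_i(\xi_1,\dots,\xi_r)$, where $\xi_j$ is a variable of type $j$ or a constant from $B_j$. The instance gives each user a formal linear combination $w_i$ of his own terms.

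The *weight* of an instance is the sum of the absolute values of its coefficients, and $\mathrm{OPT}(w)$ is the maximum of $\sum_iw_i$. An instance is *positive* if its coefficients are nonnegative. It is *plain* if it is a positive $D^r$-instance without constants. By (A1) and (A2), a plain instance is an economy whose bands are the variables.

We say that instances $w$ are *simulated* by instances $\hat w$ if the following hold once $Y$ and a bound $L\ge1$ on the weight are fixed:

- $\hat w_i$ depends only on $w_i$, and it is affine in the coefficients of $w_i$ as long as their signs are fixed;
- $\mathrm{OPT}(\hat w)=\mathrm{OPT}(w)+\sum_ic_i(w_i)$ for some functions $c_i$.

The next lemma adapts the core argument for valued constraint languages [6], [7].

**Lemma 3.** *There is a box $A$ with the following properties.*

*(i) Every plain instance has an optimal assignment in which all variables of type $j$ lie in $A_j$, for every $j$.*

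*(ii) Positive $A$-instances are simulated by plain instances with $|Y|+O(1)$ variables and weight $O(L)$.*

*Proof.* Take a minimal box $A$ with property (i). Consider maps $\varphi=(\varphi_j:A_j\to A_j)_{j\in[r]}$. Call $\varphi$ an *automorphism* if it is bijective and $u_i\circ\varphi=u_i$ on $A$ for all $i$.

Suppose a random map $\varphi$ satisfies
$$\mathbb E\,u_i(\varphi(x))\ge u_i(x)\qquad\text{for all } i \text{ and all } x\in A.\tag{2}$$
Apply it to an optimal $A$-valued assignment of a plain instance. The expected welfare does not fall, so every map in the support gives an optimal assignment. The image of each such map is thus a box with property (i). By minimality, the map is bijective.

Summing (2) over $x$ now shows that (2) holds with equality. Consequently,
$$\mathbb E\sum_{x\in A}\big(u_i(\varphi(x))-u_i(x)\big)^2=2\sum_xu_i(x)^2-2\sum_xu_i(x)\,\mathbb E\,u_i(\varphi(x))=0,$$
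and the support consists of automorphisms.

Hence no mixture of non-automorphisms satisfies (2). By strict separation from the nonnegative orthant, there are $\lambda_{i,x}\ge0$ such that
$$\sum_{i,x}\lambda_{i,x}u_i(\varphi(x))<\sum_{i,x}\lambda_{i,x}u_i(x)$$
for every non-automorphism $\varphi$. Introduce a variable $\langle j,d\rangle$ of type $j$ for each $d\in A_j$. The *reference instance*
$$\sum_{i,x}\lambda_{i,x}\,u_i(\langle1,x_1\rangle,\dots,\langle r,x_r\rangle)$$
is plain, and its $A$-valued maximizers are exactly the automorphisms.

Given a positive $A$-instance, replace each constant $d$ in position $j$ by $\langle j,d\rangle$. Then add $CL$ times the reference instance, where $C$ is a large constant. By (i), some optimum is $A$-valued. By the choice of $C$, its reference variables form an automorphism $\varphi$. Applying $\varphi^{-1}$ to all variables changes no term and gives $\langle j,d\rangle$ the value $d$. So the two optima differ by a constant. ∎

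The classes need not contain $-u_i$. The next lemma shows that, on a suitable box, we may nevertheless proceed as if they did.

**Lemma 4.** *There is a box $B$ that carries a gap and such that all $B$-instances, with coefficients of either sign, are simulated by plain instances with $O(|Y|+1)$ variables and weight $O(L(|Y|+1))$.*

*Proof.* The $\kappa$-consistent tuples form a rational polytope, so we can take rational $\nu_i$ on $D^r$ in (1). Choose a finite set $\Omega$ and maps $X^i:\Omega\to D^r$ such that $X^i$ has law $\nu_i$ under the uniform distribution.

Let $X^i_j\in D^\Omega$ be the $j$th coordinate of $X^i$. Let $\mathcal X_j$ be the set of all $X^1_j\circ\sigma$, where $\sigma$ is a permutation of $\Omega$. Since $\kappa\ge1$, this set contains every $X^i_j\circ\sigma$.

A *gadget* has one variable $(j,\chi)$ of type $j$ for each $j\in[r]$ and $\chi\in\mathcal X_j$. A *state* $g$ is an $A$-valued assignment to these variables. Permutations act on states by $(\sigma g)(j,\chi)=g(j,\chi\circ\sigma)$. With $\sigma$ uniform, the plain instance
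$$h(g)=\sum_i\mathbb E_\sigma\,u_i\big(g(1,X^i_1\circ\sigma),\dots,g(r,X^i_r\circ\sigma)\big)$$
is invariant under this action.

For any $\omega\in\Omega$, the assignment $(j,\chi)\mapsto\chi(\omega)$ has value $\sum_i\nu_i[u_i]$. By Lemma 3(i), the states that maximize $h$ therefore have value greater than $\mathrm{OPT}(u)$.

Consider the invariant subsets of these maximizing states that are the full set of maximizers of some positive $A$-instance on the gadget. Let $O$ be a minimal one, and put
$$B_j=\{g(j,\chi):g\in O,\ \chi\in\mathcal X_j\}.$$
By invariance, the single *output variable* $(j,X^1_j)$ takes every value in $B_j$ as $g$ ranges over $O$.

*The box $B$ carries a gap.* Fix $g\in O$, and let $\nu_i'$ be the law of $(g(j,X^i_j\circ\sigma))_{j\in[r]}$. On any set of at most $\kappa$ coordinates, $X^i$ and $X^1$ have the same law, so they differ there by a permutation of $\Omega$. Hence the $\nu'_i$ are $\kappa$-consistent. Moreover, $\sum_i\nu'_i[u_i]=h(g)>\mathrm{OPT}(u)$.

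*An identity on $O$.* We claim that
$$F_i(g_1,\dots,g_r)=\sum_{\chi_1\in\mathcal X_1,\dots,\chi_r\in\mathcal X_r}u_i\big(g_1(1,\chi_1),\dots,g_r(r,\chi_r)\big)\tag{3}$$
is constant on $O^r$. If it is not, we can fix all arguments but one so that it is nonconstant on $O$ in the remaining argument. The resulting function is an invariant positive $A$-instance on the gadget. Add a small multiple of it to the instance that defines $O$. The new maximizers form a proper invariant subset of $O$, which contradicts minimality.

*The simulation.* Given a $B$-instance, attach a fresh gadget to each variable of type $j$, and identify the variable with that gadget's output variable $(j,X^1_j)$. Represent each constant in position $j$ as the corresponding output of a fixed state in $O$. Every term of user $i$ is now one summand of (3).

Keep the terms with positive coefficients. When all states lie in $O$, the negative of a summand equals the sum of all other summands minus a constant. Use this identity, without the constant, to replace each term that has a negative coefficient. The replacement consists of terms of the same user.

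Finally, add on each gadget $CL$ times the instance that defines $O$, with $C$ large. At an optimum, all states then lie in $O$. We have simulated the $B$-instance by a positive $A$-instance of the required size, and Lemma 3(ii) completes the proof. ∎

### C. Two users in conflict

A complicated valuation held by only one user need not force long messages, because the others can report to him. We must find two users whose high-order terms can cancel. This requires a fact about polytopes.

**Lemma 5.** *Let $\rho_1,\dots,\rho_s$, with $s\ge1$, be affine maps on a polytope $\Delta$. Suppose that at most one of them is nonconstant on any edge. Then $\rho=(\rho_c)_c$ maps $\Delta$ onto $\prod_c\rho_c(\Delta)$. Moreover, for every affine function $z$ there are real functions $Z_c$ such that, on this product,*
$$\max\{z(y):y\in\Delta,\ \rho(y)=q\}=\sum_cZ_c(q_c).$$

*Proof.* We may take all the maps to be linear. For a linear functional $\ell$, let $H(\ell)=\max_\Delta\ell$. Let $\alpha,\beta$ be functionals such that on each edge at least one is constant.

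For almost every $\ell$, the maximizer of $\ell+t\beta$ is a single vertex for all $t\in[0,1]$ with finitely many exceptions in $(0,1)$. At each exception, the maximizers form an edge on which $\beta$ is nonconstant. Indeed, these statements can fail only if $\ell$ or $\ell+\beta$ is constant on an edge, or some $\ell+t\beta$ is constant on a two-dimensional face. Such $\ell$ lie in finitely many hyperplanes.

Since $\alpha$ is constant on the edges traversed, it has the same value at the maximizers of $\ell$ and of $\ell+\beta$. These values are the derivatives of $H$ in direction $\alpha$. So the Lipschitz function $H(\ell+\beta)-H(\ell)$ has zero derivative in direction $\alpha$ almost everywhere. It is therefore invariant under translation by $\alpha$.

By induction, for any functionals $\alpha_c$,
$$H\Big(z+\sum_c\alpha_c\circ\rho_c\Big)=H(z)+\sum_c\big(H(z+\alpha_c\circ\rho_c)-H(z)\big).$$
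By linear programming duality, the maximum in the lemma equals
$$\inf_{(\alpha_c)}\Big[H\Big(z+\sum_c\alpha_c\circ\rho_c\Big)-\sum_c\alpha_c(q_c)\Big],$$
and this infimum is $-\infty$ exactly when $q\notin\rho(\Delta)$.

The infimum splits as $\sum_cZ_c(q_c)$ with each $Z_c<+\infty$. Every $q_c\in\rho_c(\Delta)$ is a coordinate of a point of $\rho(\Delta)$, so $Z_c(q_c)$ is finite. Both assertions follow. ∎

Let $B$ be the box of Lemma 4. Let $E_j$ be the span of all functions on $B_j$ obtained from some $u_i$ by fixing its other arguments in $B$. Identify each $d\in B_j$ with evaluation at $d$, which is a point of the dual space $E_j^*$. Elements with the same image are interchangeable in every term. Let $\Delta_j\subset E_j^*$ be the convex hull of $B_j$.

The restriction of $u_i$ to $B$ lies in $E_1\otimes\dots\otimes E_r$. It therefore defines a multilinear form on $\prod_jE_j^*$, which we also denote by $u_i$.

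An edge $e$ of $\Delta_j$ has *type* $j$, endpoints $e^0,e^1\in B_j$, and direction $\vec e=e^1-e^0$. Let $R$ be a set of edges of distinct types. User $i$ *links* $R$ if $u_i$ is nonzero at some argument that has $\vec e$ in the position of each $e\in R$ and points of the sets $B_j$ in the other positions. Expanding $\vec e=e^1-e^0$ shows that he then links every nonempty subset of $R$.

Call two edges *adjacent* if some user links the pair. A *cluster* is a connected component of this adjacency graph that has at least two members.

**Lemma 6.** *There are a cluster $c$, two different users $a$ and $b$, and sets $R_a,R_b\subseteq c$ of size $\kappa+1$, such that $a$ links $R_a$ and $b$ links $R_b$.*

*Proof.* Suppose not. For each cluster $c$, choose a user $i(c)$ such that no other user links $\kappa+1$ edges of $c$.

Let $T_j$ be the span of the edge directions of $\Delta_j$. It contains all differences of points of $\Delta_j$. Let $T_{j,c}$ be the span of the directions of the type-$j$ edges in $c$. Let $K_j$ consist of the vectors $y\in T_j$ for which every $u_i$ vanishes whenever $y$ is in position $j$, an edge direction is in another position, and points of $B$ fill the remaining positions. The direction of a type-$j$ edge that belongs to no cluster lies in $K_j$.

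Suppose that $y_c\in T_{j,c}$ for each $c$ and that $\sum_cy_c\in K_j$. Pairing $y_c$ with an edge outside $c$ gives zero, by the definition of a cluster. Pairing it with an edge in $c$ also gives zero, because the sum and all the other summands do. So each $y_c$ lies in $K_j$. Thus $T_j/K_j$ is the direct sum of the images of the spaces $T_{j,c}$.

Fix $o\in B$. For $y_j\in\Delta_j$, let $\rho_{j,c}(y_j)$ be the $c$-component of $y_j-o_j$ in this direct sum. On each edge of $\Delta_j$, at most one of the maps $\rho_{j,c}$ is nonconstant.

Expand $u_i(y)$ multilinearly around $o$, writing each $y_j-o_j$ as a sum of vectors from $K_j$ and the $T_{j,c}$. A summand that contains at least two such vectors vanishes if one of them lies in some $K_j$. It also vanishes if two of them come from different clusters. Hence, on $\prod_j\Delta_j$,
$$u_i=\ell_i+\sum_cu_{i,c},$$
where $\ell_i$ is affine and $u_{i,c}$ depends only on $(\rho_{j,c}(y_j))_j$. If $i\ne i(c)$, the summands with more than $\kappa$ vectors from $c$ also vanish. In that case $u_{i,c}$ has degree at most $\kappa$.

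Take $\kappa$-consistent $\nu_i$ on $B$ that satisfy (1). If there is no cluster, then $\sum_i\nu_i[u_i]=\nu_1[\sum_iu_i]\le\mathrm{OPT}(u)$, which is a contradiction.

Otherwise, write $\sum_i\ell_i(y)=\sum_jz_j(y_j)$ and $W_c=\sum_iu_{i,c}$. Apply Lemma 5 to $z_j$ on $\Delta_j$ to obtain functions $Z_{j,c}$, and put
$$G_c(y)=W_c(y)+\sum_jZ_{j,c}(\rho_{j,c}(y_j)).$$
Consistency and the bound $z_j\le\sum_cZ_{j,c}\circ\rho_{j,c}$ give
$$\sum_i\nu_i[u_i]=\sum_j\nu_1[z_j]+\sum_c\nu_{i(c)}[W_c]\le\sum_c\nu_{i(c)}[G_c]\le\sum_cG_c(x^c),$$
where $x^c$ maximizes $G_c$ on $B$.

By Lemma 5, there are $y_j\in\Delta_j$ such that $\rho_{j,c}(y_j)=\rho_{j,c}(x^c_j)$ for all $c$, and $z_j(y_j)=\sum_cZ_{j,c}(\rho_{j,c}(y_j))$. Therefore
$$\sum_iu_i(y)=\sum_cG_c(x^c)>\mathrm{OPT}(u).$$
But a multilinear form attains its maximum over $\prod_j\Delta_j$ at a tuple of vertices, which lies in $B$. This is a contradiction. ∎

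We can now construct the hard family. Given economies $v^\theta$ and a user $a$, let $\mathrm{OPT}(\theta,\theta')$ be the optimal welfare when $a$ has valuation $v_a^\theta$ and every other user $i$ has $v_i^{\theta'}$. The next lemma also allows $\kappa=0$.

**Lemma 7.** *Suppose some economy has no Lindahl prices of degree $\kappa\ge0$. Then there are a constant $C$ and a user $a$ with the following property. For every $n\ge\kappa+1$ and $q=\binom n{\kappa+1}$, there is an affine family $(v^\theta)_{\theta\in[1,2]^q}$ of economies on at most $Cn$ bands, with $|v_i^\theta|\le Cn^{\kappa+3}$, such that*
$$\mathrm{OPT}(\theta,\theta')+\mathrm{OPT}(\theta',\theta)-\mathrm{OPT}(\theta,\theta)-\mathrm{OPT}(\theta',\theta')\ \ge\ \|\theta-\theta'\|_\infty.\tag{4}$$

*Proof.* First let $\kappa\ge1$, and take $c,a,b,R_a,R_b$ from Lemma 6. We construct $B$-instances. Every term is affine in each variable, so in computing optima we may restrict all variables to vertices.

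For each edge $e\in c$, of type $j$, take a variable $y_e$ of type $j$. Some member of $E_j$ is maximized over $\Delta_j$ exactly on $e$. It is a linear combination of terms whose only variable is $y_e$. A large multiple of it forces $y_e=e^{s_e}$ with $s_e\in\{0,1\}$.

Suppose user $i$ links $R\subseteq c$. In the argument that witnesses this, replace each $\vec e$ by $y_e-e^0$, and divide by the original nonzero value. Expanding gives a combination of $2^{|R|}$ terms of user $i$ that equals $\prod_{e\in R}s_e$.

In particular, $-(s_e-s_{e'})^2=2s_es_{e'}-s_e-s_{e'}$ is available for all adjacent $e,e'\in c$. Add all these expressions to sufficiently large multiples of the forcing functions. Since $c$ is connected, the resulting instance has exactly two optimal vertex assignments: all $s_e=0$, and all $s_e=1$. We call it a *switch*.

Take $n$ disjoint switches, with positions $s_1,\dots,s_n\in\{0,1\}$. Let $U\subseteq[n]$ have size $\kappa+1$. User $a$ can express $s_U=\prod_{m\in U}s_m$ by taking the variables for the edges of $R_a$ from the different switches in $U$. User $b$ can do the same with $R_b$.

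Give user $a$ the combination $\sum_U\theta_Us_U$, and give user $b$ the combination $-\sum_U\theta_Us_U$. Add every switch, multiplied by a large constant times $n^{\kappa+1}$, so that all switches are optimal at any optimum. For these instances,
$$\mathrm{OPT}(\theta,\theta')=\text{const}+\max_{s\in\{0,1\}^n}\sum_U(\theta_U-\theta'_U)s_U.$$
The left side of (4) is thus the maximum of this polynomial minus its minimum. The polynomial equals $0$ at the origin and $\theta_U-\theta_U'$ at the indicator vector of $U$. This proves (4) for the $B$-instances.

These instances have $O(n)$ variables and weight $O(n^{\kappa+2})$. The signs of their formal coefficients do not depend on $\theta$. Lemma 4 turns them into an affine family of economies of the stated size. The offsets $c_i(w_i)$ cancel in (4).

Now let $\kappa=0$, so that the $u_i$ have no common maximizer. Suppose that, for every $\lambda\in(0,\infty)^N$, all maximizers of $\sum_i\lambda_iu_i$ give the same payoff vector. That vector is then locally constant in $\lambda$, and hence constant. It is therefore maximal in every coordinate, which is a contradiction.

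So for some $\lambda$ and some user $a$ there are two maximizers $x,x'$ with $u_a(x)>u_a(x')$. Scale $\lambda$ so that $\lambda_a(u_a(x)-u_a(x'))=1$. Take $n$ disjoint blocks of $r$ bands, and give user $i$ the valuation $\theta_m\lambda_iu_i$ on block $m$.

The left side of (4) is a sum over blocks. On block $m$, evaluate the mixed economy in which $a$ has the larger parameter at $x$, and the other mixed economy at $x'$. This shows that the block contributes at least $|\theta_m-\theta'_m|$. ∎

### D. Optimality of polynomial prices

**Theorem 8.** *Assume (A1) and (A2), let $N\ge3$, and let $k$ be the price degree.*

1. *If $k=0$, then $\dim(f)=O(1)$.*
2. *If $1\le k<\infty$, then $\dim(f)=\Theta(f^k)$, and $\Gamma_k$ attains this order.*
3. *If $k=\infty$, then $\dim(f)/f^\ell\to\infty$ for every $\ell$.*

*The lower bounds also hold for $N=2$. They use neither budget balance nor individual rationality.*

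*Proof.* The upper bounds follow from Theorem 2. For the lower bounds, fix an integer $\ell$ with $1\le\ell\le k$. Apply Lemma 7 with $\kappa=\ell-1$ and $n=\lfloor f/C\rfloor$, and add irrelevant bands to reach $f$. Give the alternative $0$ a fixed value below all values in the family. We have $q=\Omega(f^\ell)$.

Suppose one message profile, with outcome $x$, is an NE for both $\theta$ and $\theta'$. Each user's equilibrium condition involves only his own utility. The message profile is therefore an NE in both mixed economies, and $x$ is optimal in all four economies.

The welfares of $x$ in the two mixed economies have the same sum as its welfares in the two unmixed ones. The left side of (4) is thus zero, so $\theta=\theta'$.

Regularity now gives a continuous injection from an open subset of $\mathbb R^q$ into the real part of the message space. By invariance of domain, the dimension is at least $q$. ∎

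**Theorem 9.** *Assume (A1) and (A2), let $N\ge2$, and let $k$ be the price degree. For every integer $\ell$ with $1\le\ell\le k$,*
$$\mathrm{bits}(f,f^{-\ell-3})=\Omega(f^\ell).$$
*If $1\le k<\infty$, then $\mathrm{bits}(f,\varepsilon)=O(f^k\log(f/\varepsilon))$ for $0<\varepsilon\le1/2$.*

*Proof.* Use the same family, divided by $Cn^{\ell+2}$, with $\theta\in\{1,2\}^q$. A message accepted at both $\theta$ and $\theta'$ is accepted in both mixed economies. The preceding argument then bounds the left side of (4), after scaling, by $2\varepsilon$.

If $\theta\ne\theta'$, this quantity is at least $1/(Cn^{\ell+2})$, which exceeds $2f^{-\ell-3}$ for large $f$. Hence $2^q$ different messages are needed.

For the upper bound, take an optimal $x$ and Lindahl prices of degree $k$ with all $p_i(x)=0$. Then $p_i(y)\ge v_i(y)-v_i(x)\ge-2$. Since the prices sum to zero, $|p_i|\le2N$.

Fix $d_0\in D$, and expand $p_i$ in products of at most $k$ indicators $1\{x_j=d\}$ with $d\ne d_0$. Each coefficient is an alternating sum of at most $2^k$ values, so it is bounded by a constant. Round the coefficients of $p_1,\dots,p_{N-1}$ so that each function changes by at most $\varepsilon/(2N^2)$. Let $p_N$ be minus their sum.

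The message consists of $x$ and the rounded prices, and it has $O(f^k\log(f/\varepsilon))$ bits. User $i$ accepts if $x$ maximizes $v_i-p_i$ to within $\varepsilon/N$. The message we constructed is accepted by all users. Summing the acceptance conditions shows that any message accepted by all has error at most $\varepsilon$. ∎

Neither assumption can simply be dropped from Theorem 9. For $D=\{0,1\}$, the real multiples of parity functions satisfy (A2) but not (A1). The real multiples of the parity of all $f$ bands satisfy (A1) but not (A2). In both cases a valuation can be described to within $\varepsilon$ by $O(f+\log(1/\varepsilon))$ bits. Yet two users with opposite valuations can force prices of degree $f$.

We close with an interference example. It shows that the price degree is a property of the users jointly, and that it can be far below the degree of their valuations.

Let $D=Q^N$, where $Q$ contains a positive level. Fix positive channel gains and noise, and let $\gamma_i(d)$ be the signal to interference ratio of user $i$. Let $2\le\ell\le\infty$. The class of an *active* user is the cone generated by the nondecreasing supermodular functions of at most $\ell$ of his ratios $\gamma_i(x_j)$. Thus he regards groups of up to $\ell$ bands as complements. All other users have valuation zero.

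**Proposition 10.** *With two active users, the price degree is at most $1$ for every $\ell$. With three or more active users, it equals $\ell$.*

*Proof.* Let users 1 and 2 be the active ones, and take $1$-consistent distributions. Replace each $d\in D$ by a fixed power vector whose pair $(\gamma_1,\gamma_2)$ is at least as large and is undominated. This preserves consistency and lowers no value.

The undominated pairs form a chain along which $\gamma_1$ increases and $\gamma_2$ decreases. Both valuations are supermodular on the product of these chains. By the standard uncrossing argument, the comonotone coupling of the common marginals maximizes the expectation of every supermodular function. Hence $\nu_1[v_1]+\nu_2[v_2]\le\mathrm{OPT}(v)$, and Lemma 1 applies.

Now let users 1, 2 and 3 be active. It suffices to treat finite $\ell$. The prices $p_i=v_i-\frac1N\sum_mv_m$ show that the price degree is at most $\ell$.

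Let $I^i_j$ indicate that $\gamma_i(x_j)$ has its largest possible value, which means that user $i$ is alone on band $j$ at full power. On a triple of bands $(\alpha,\beta,\delta)$, give the three users the valuations
$$2I^1_\alpha I^1_\delta,\qquad I^2_\alpha+I^2_\beta,\qquad 2I^3_\beta I^3_\delta.$$
The maximal welfare is $3$, and exactly two profiles attain it. In them, $I^1_\alpha=I^2_\beta=s$ and $I^2_\alpha=1-s$, with $s\in\{0,1\}$.

Take $\ell$ such triples and a small $\eta>0$. Add $\eta\prod_ms_m$ to the valuation of user 1. Add $\eta(1-\prod_ms_m)$ to that of user 2, written as a sum of products of $\ell$ of his indicators. All $2^\ell$ configurations are then optimal.

By Lemma 1, $p_1$ equals $v_1$ plus a constant on these configurations. So $p_1$ has degree $\ell$ in $s$, and it cannot belong to $\mathcal P_{\ell-1}$. ∎

In particular, with at least three users and unrestricted functions of the signal to interference ratios, as in the example of [1], no regular efficient game form has polynomial dimension.

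## VI. Related Work

The game form of [1] belongs to the family of Lindahl mechanisms of Hurwicz [8] and Walker [5]. Nonlinear personal prices for unstructured public projects go back to Mas-Colell [9]. Polynomial prices have been used in combinatorial auctions, for example in [10]. Lemma 1 and Theorem 2 combine these known ideas. Our contribution is the matching converse in Theorems 8 and 9.

Mount and Reiter [3] and Sato [4] proved that competitive and Lindahl messages have minimal size in classical environments. Calsamiglia [11] showed that increasing returns can rule out finite-dimensional messages. Nisan and Segal [2] proved that every efficient protocol reveals supporting prices, in general personalized and nonlinear, and they derived lower bounds for particular valuation classes. The step from inequality (4) to a lower bound is the fooling set argument of this literature.

The prices revealed in [2] need not lie in any small linear space, as the parity example shows. Under (A1) and (A2), our results identify such a space and determine the exponent for every class.

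Roughgarden and Talgam-Cohen [12] showed that the existence of pricing equilibria has algorithmic consequences. They used this to rule out equilibria under complexity assumptions. Our implication runs in the other direction and is unconditional: short messages of any kind imply that low-degree prices exist.

The techniques closest to ours come from valued constraint satisfaction. For $k=1$, the program in Lemma 1 is the basic linear relaxation. Thapper and Živný [6] proved that a finite-valued language is either solved by this relaxation or can encode Max-Cut. Lemma 3 adapts the treatment of cores and constants in [6], [7]. Indexing gadget variables by columns, as in Lemma 4, is also standard in that field.

Lemmas 4–7 go beyond this dichotomy in three ways that our problem requires. They treat every degree. They obtain $\Omega(n^{\kappa+1})$ independent parameters from $O(n)$ variables. They also keep track of which user holds each term.

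Two other results have a similar form. Jansen and Włodarczyk [13] showed that polynomial degree determines the exponent of polynomial-time compression for NP-hard Boolean maximum constraint satisfaction problems, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. They also build polynomials from constraints with constants, as we do for the switches. Chan, Lee, Raghavendra and Steurer [14] showed that linear relaxations of polynomial size approximate constraint satisfaction problems no better than a bounded number of Sherali–Adams rounds. Neither result concerns message spaces or privately held valuations of unbounded arity.

## VII. Conclusion

We have determined the order of the minimal message space for a fixed number of users whose valuation classes are closed under sums, positive scaling, and relabeling or adding bands, when feasibility is decided band by band. For three or more users and regular game forms, the dimension is bounded, grows as an integer power of the number of bands, or exceeds every polynomial. The exponent is the least degree at which Lindahl prices always exist.

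Our bounds concern pure equilibria and exact or inverse-polynomially accurate efficiency. They do not address approximation within a constant factor. It remains open whether a similar law holds under one binding power cap across all bands, and whether the price degree of a finitely generated class can be computed.
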